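# Approximation Bounds and Hardness for Even-Degree Polynomial Maximization With Quadratic Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the maximization of a form $f$ of fixed degree $2d\ge4$ in $n$ variables over $m\le 2^n$ co-centered ellipsoids. For quartic forms with nonnegative Gaussian mean and a single ball constraint, Luo and Zhang obtained the multiplicative ratio $O(n^2)$. Assuming a nonnegative Gaussian mean at a given central point of their semidefinite relaxation, we obtain the ratio $O((n\ln 2m)^d/\ln 3mn)$ in randomized polynomial time. If $f$ is subharmonic with respect to that point, the ratio improves to $O(\omega^d)$, where $\omega=n\ln(2m)/\ln(3mn)\le n$. Under the randomized Gap Exponential Time Hypothesis, this last bound is optimal up to a constant factor for regularly growing $m\le2^{\sqrt n}$. Under either assumption on $f$, the ratio $n^{d-\epsilon}$ is NP-hard to achieve, even for $m=1$. For arbitrary $f$ we find a solution with relative ratio $O(\omega^{d-1}\ln 2m)$.

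## 1 Introduction

Let $f$ be a homogeneous polynomial of degree $2d$ on $\mathbb R^n$, where $d\ge2$ is fixed. The subject of this paper is the problem

$$\boxed{\begin{array}{ll}\text{maximize}& f(x)\\ \text{subject to}& x^{\mathrm T}A_ix\le1,\quad i=1,\dots,m,\end{array}}\tag{1.1}$$

with $A_i\succeq0$ and $\sum_iA_i\succ0$. We write $K$ for the feasible region, and $f_{\max}$ and $\underline f$ for the largest and smallest values of $f$ on $K$. We assume $m\le2^n$ and put

$$\omega=\frac{n\ln(2m)}{\ln(3mn)} .$$

Thus $\omega\le n$ always, and $\omega=\Theta(n/\ln n)$ for bounded $m$.

Luo and Zhang [11] relaxed the quartic case of (1.1) to the maximization of a quadratic function $g(X)$ under semidefinite constraints. They showed that Gaussian rounding of an approximate solution of this relaxation loses a factor $O(\ln^2 2m)$ [11, Theorem 4.1]. The relaxation is itself NP-hard. For $m=1$, $A_1=I$ and $g(I)\ge0$, they approximated it well enough to get a polynomial time algorithm with multiplicative ratio $O(n^2)$ [11, Theorem 5.1]. They left the case $m\ge2$ open.

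Most later work concerns the weaker relative ratio, or the maximum of $|f|$. He, Li and Zhang [6] obtained the relative ratio $O(n^{d-1}\ln^{2d-1}2m)$ for (1.1). On the sphere, So [15] obtained $O((n/\ln n)^{d-1})$, and trade-offs with the running time appear in [2, 9]. These bounds give no multiplicative guarantee, because the point returned may have a negative value. Hsieh, Kothari, Pesenti and Trevisan [7] proved multiplicative guarantees for odd degrees and singled out even degrees as an open question.

We prove three results.

1. We give a polynomial time algorithm with a multiplicative guarantee for general $m$ (Theorem 4.1). Under the analogue of the condition $g(I)\ge0$, its ratio is $O((n\ln 2m)^d/\ln 3mn)$. In the setting of [11, Theorem 5.1] this is $O(n^2/\ln n)$. For subharmonic $f$ the ratio is $O(\omega^d)$, which for quartics is $O(n^2)$ however many constraints there are.
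2. With no assumption on $f$, we obtain the relative ratio $O(\omega^{d-1}\ln 2m)$ (Theorem 4.2). For quartics this is at most $O(n\ln 2m)$. The best published bound we know for general $m$ is the $O(n\ln^32m)$ of [6].
3. We prove lower bounds for the first result (Theorem 5.1). The exponent $d$ of $n$ cannot be lowered unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Under the randomized Gap Exponential Time Hypothesis, $\omega^d$ is the optimal order for subharmonic forms, for a wide range of $m$.

The algorithmic gains are powers of $\ln(3mn)$ and $\ln 2m$. For the multiplicative ratio, the third result shows that no power of $n$ can be gained. For the relative ratio, we do not improve the exponent of $n$.

The idea of gaining logarithmic factors from rare random samples is due to Brieden et al. [3] and Khot and Naor [10]. He, Jiang, Li and Zhang [5] applied it to multilinear forms and to certain cubic and quartic forms on the cube and the sphere. Theirs is the closest earlier work, and the case $m=1$, $d=2$ of Theorem 4.1 should be regarded as a variant of their sampling bounds. The rescaling of Gaussian samples comes from Nemirovski, Roos and Terlaky [13], the fourth moment argument from [11], and the use of polarization from [6].

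## 2 Preliminaries

### 2.1 Complexity and approximation

A point $\hat x\in K$ has **multiplicative ratio** $\rho$ if $f(\hat x)\ge f_{\max}/\rho$. It has **relative ratio** $\rho$ if $f(\hat x)-\underline f\ge(f_{\max}-\underline f)/\rho$. Constants may depend on $d$. As in [11], algorithms are described in real arithmetic with Gaussian sampling. The hard instances have rational data.

Let Gap-3SAT$(B,\delta)$ be the following problem. We are given a formula with three literals per clause, in which each variable occurs in at least one and at most $B$ clauses. We must decide whether it is satisfiable (YES) or every assignment violates at least a $\delta$ fraction of the clauses (NO). For suitable constants $B$ and $\delta>0$ this problem is NP-hard [1, 14].

The randomized **Gap Exponential Time Hypothesis** (Gap-ETH) [4, 12] asserts that, for some $B$ and some $\delta,c>0$, no bounded-error algorithm solves this problem in time $O(e^{cv})$ on formulas with $v$ variables. The bound on occurrences costs no generality, by the linear-size reduction of [14].

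### 2.2 Two motivating examples

Let $K=\{\|x\|^2\le n\}$, and draw samples from $N(0,I)$.

For $f(x)=x_1^4$ we have $f_{\max}=n^2$. A typical sample has value $O(1)$, while the best of $n$ samples has value of order $\ln^2n$. A rare sample with a large component along the optimizer therefore gains a factor $\ln^2n$.

Lower order effects can cancel part of this gain. Put $s=(x_2^2+\dots+x_n^2)/(n-1)$ and

$$f(x)=x_1^4-\lambda(x_1^2-s)s,\qquad\lambda=C\ln n .$$

The Gaussian mean of $f$ is positive and $f_{\max}\ge n^2$. However, $f(x)\le4\lambda$ whenever $x_1^2\le\lambda s$ and $s\le2$. Given any polynomial number of samples, all of them satisfy these inequalities with high probability once $C$ is large. Sampling then gains only a factor $\ln n$. The two examples correspond to parts (b) and (a) of Theorem 4.1, respectively.

## 3 Central Points of the Relaxed SDP

The relaxation of [11] can be written as

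$$\boxed{\begin{array}{ll}\text{maximize}& g(X)=\dfrac{\mathrm E_{\xi\sim N(0,X)}[f(\xi)]}{(2d-1)!!}\\[2mm] \text{subject to}& \operatorname{tr}(A_iX)\le1,\quad i=1,\dots,m,\qquad X\succeq0.\end{array}}\tag{3.1}$$

We do not attempt to solve (3.1). Instead we round a point that lies well inside its feasible region. Call a feasible $X\succ0$ **central** if $\operatorname{tr}(X^{-1}Y)\le2n$ for every feasible $Y$. Taking $Y=xx^{\mathrm T}$ gives

$$x^{\mathrm T}X^{-1}x\le2n\qquad\text{for all }x\in K.\tag{3.2}$$

For example, $I/n$ is central for the unit ball, and $I$ is central for the cube.

A central point can be computed in polynomial time, by maximizing the concave function $\ln\det X$ over the feasible region to within $1/20$. Indeed, suppose $\operatorname{tr}(X^{-1}Y)>2n$ for a feasible $Y$, and let $\lambda=1/(2n)$. Since $\det(I+M)\ge1+\operatorname{tr}M$ for $M\succeq0$,

$$\ln\det\big((1-\lambda)X+\lambda Y\big)-\ln\det X\ge(n-1)\ln(1-\lambda)+\ln(2-\lambda)>\tfrac1{20}.$$

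The middle expression equals $\ln\frac32$ for $n=1$ and exceeds $\ln\frac74-\frac12$ for $n\ge2$.

We consider two conditions on $f$ at a given central point $X$:

$$g(X)\ge0,\tag{3.3}$$

$$\Delta_Xf(x):=\sum_{i,j}X_{ij}\,\partial_i\partial_jf(x)\ge0\quad\text{for all }x\in\mathbb R^n.\tag{3.4}$$

For the unit ball and $X=I/n$, condition (3.3) is condition (5.3) of [11]. When (3.4) holds we call $f$ **subharmonic**. Convex forms are subharmonic, and so are multilinear (square-free) forms when $X$ is diagonal. For quartics, (3.4) is equivalent to $\nabla g(X)\succeq0$ and is easy to check.

Let $\xi\sim N(0,X)$. The function $t\mapsto\mathrm E f(v+\sqrt t\,\xi)$ has derivative $\frac12\mathrm E\,\Delta_Xf(v+\sqrt t\,\xi)$. Hence (3.4) implies

$$\mathrm E f(v+\xi)\ge f(v)\qquad\text{for all }v.\tag{3.5}$$

Taking $v=0$ shows that (3.4) implies (3.3).

## 4 Approximation Ratios

Put

$$b=3^{-2d}/4,\qquad L=4\ln(4m/b^2)=O(\ln 2m).$$

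The algorithm has a parameter $k$. It draws $\lceil8e^k/b^4\rceil$ independent samples $\xi\sim N(0,X)$. It returns the best feasible point $\hat x$ among $0$ and the vectors $\xi/(2\sqrt L)$.

**Theorem 4.1** *Let $X$ be central and $1\le k\le2n$.*

*(a) If (3.3) holds, then with probability at least $3/4$,*
$$f(\hat x)\ge\frac{b}{2d}\cdot\frac{k}{(8nL)^d}\,f_{\max}.$$

*(b) If (3.4) holds, then with probability at least $3/4$,*
$$f(\hat x)\ge\Big(\frac{k}{8nL}\Big)^df_{\max}.$$

*For $k=\ln(3mn)$ the algorithm uses $O(mn)$ samples. Its multiplicative ratio is then $O((n\ln2m)^d/\ln 3mn)$ in case (a) and $O(\omega^d)$ in case (b).*

The choice $k=\ln(3mn)$ is admissible because $m\le2^n$. The proof uses two lemmas. The first says that centered samples imitate shifted ones with a controlled probability. The second says that the effect of a shift can be cancelled only if the variance is large. We state both now and prove them after the theorem.

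**Lemma 4.1** *Let $X$ be feasible for (3.1), let $\xi\sim N(0,X)$, and suppose $v=X^{1/2}a\in K$. Let $h$ be a polynomial of degree at most $2d$, and let $\mu$ and $\sigma$ be the mean and standard deviation of $h(\xi+v)$. Then*
$$\mathrm{Prob}\big\{\xi\in2\sqrt L\,K,\ \ h(\xi)\ge\mu+b\sigma\big\}\ge\tfrac14b^4e^{-\|a\|^2}.$$

**Lemma 4.2** *Let $\xi\sim N(0,X)$ and $v=X^{1/2}a$, and let $\sigma_0$ be the standard deviation of $f(\xi)$. Then*
$$\mathrm Ef(\xi+v)\ge\mathrm Ef(\xi)+f(v)-\sigma_0\sum_{j=1}^{d-1}\|a\|^{2j}.$$

**Proof of Theorem 4.1:** Let $x^*$ be optimal for (1.1), and set
$$v=\sqrt{k/(2n)}\;x^*,\qquad a=X^{-1/2}v .$$
Then $v\in K$ and $f(v)=(k/2n)^df_{\max}\ge0$. By (3.2), $\|a\|^2\le k$. Write $p=b^4e^{-k}/4$.

In case (b), (3.5) and Lemma 4.1 show that, with probability at least $p$, a sample satisfies $\xi\in2\sqrt LK$ and $f(\xi)\ge f(v)$.

In case (a), let
$$\beta=\frac{k\,f_{\max}}{2d\,(2n)^d}.$$
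We claim that, with probability at least $p$, a sample satisfies $\xi\in2\sqrt LK$ and $f(\xi)\ge b\beta$. If $\sigma_0\ge\beta$, this follows from (3.3) and Lemma 4.1 with zero shift. If $\sigma_0<\beta$, then (3.3), Lemma 4.2 and $k\ge1$ give
$$\mathrm Ef(\xi+v)\ge f(v)-\beta\,d\,k^{d-1}=\tfrac12f(v)\ge b\beta .$$
The claim now follows from Lemma 4.1 with the shift $v$.

In both cases, at least one of the $\lceil2/p\rceil$ samples succeeds with probability at least $1-e^{-2}>3/4$. Dividing that sample by $2\sqrt L$ makes it feasible and divides its value by $(4L)^d$. **Q.E.D.**

**Proof of Lemma 4.1:** We first show that
$$\mathrm{Prob}\{h(\xi+v)\ge\mu+b\sigma\}\ge b^2.\tag{4.1}$$
This is clear if $\sigma=0$. Otherwise let $Z=(h(\xi+v)-\mu)/\sigma$. By Gaussian hypercontractivity [8, Chapter 5], a polynomial $Z$ of degree at most $D$ in Gaussian variables satisfies $\mathrm EZ^4\le9^D(\mathrm EZ^2)^2$. Hölder's inequality then gives
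$$\mathrm E|Z|\ge(\mathrm EZ^4)^{-1/2}\ge4b .$$
Since $\mathrm EZ=0$, we have $\mathrm E\max\{Z,0\}\ge2b$, and so $\mathrm E[Z\,\mathbf 1_{Z\ge b}]\ge b$. The Cauchy–Schwarz inequality yields (4.1).

Next, the eigenvalues $\lambda_j$ of $X^{1/2}A_iX^{1/2}$ are nonnegative and sum to at most one. Therefore
$$\mathrm E\exp(\xi^{\mathrm T}A_i\xi/4)=\prod_j(1-\lambda_j/2)^{-1/2}\le\sqrt2 .$$
Markov's inequality and the union bound give
$$\mathrm{Prob}\{\xi\notin\sqrt LK\}\le\sqrt2\,m\,e^{-L/4}\le b^2/2.\tag{4.2}$$

Let $U=\{x\in2\sqrt LK: h(x)\ge\mu+b\sigma\}$. If $\xi\in\sqrt LK$, then $\xi+v\in2\sqrt LK$. So (4.1) and (4.2) give $\mathrm{Prob}\{\xi+v\in U\}\ge b^2/2$. Write $\xi=X^{1/2}\gamma$ with $\gamma\sim N(0,I)$. A change of variables and the Cauchy–Schwarz inequality give
$$\frac{b^2}2\le\mathrm E\Big[\mathbf 1_U(\xi)\,e^{a^{\mathrm T}\gamma-\|a\|^2/2}\Big]\le\mathrm{Prob}\{\xi\in U\}^{1/2}\,e^{\|a\|^2/2}.$$
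Squaring proves the lemma. **Q.E.D.**

**Proof of Lemma 4.2:** We may assume $a\ne0$. Put $u=a/\|a\|$, $\xi=X^{1/2}\gamma$ and
$$\varphi(s)=\mathrm Ef(\xi+sX^{1/2}u)=\mathrm E\big[f(\xi)\,e^{su^{\mathrm T}\gamma-s^2/2}\big].$$
The first expression shows that $\varphi$ is an even polynomial of degree at most $2d$. Its constant term is $\mathrm Ef(\xi)$, and its coefficient of $s^{2d}$ is $f(X^{1/2}u)$.

The second expression shows that the coefficient of $s^i$ is $\mathrm E[f(\xi)H_i(u^{\mathrm T}\gamma)]/i!$, where $H_i$ is the monic Hermite polynomial. For $i\ge1$, the variable $H_i(u^{\mathrm T}\gamma)$ has mean zero and variance $i!$. The coefficient is thus at most $\sigma_0/\sqrt{i!}\le\sigma_0$ in absolute value. Now take $s=\|a\|$. **Q.E.D.**

For a multilinear form the cancellation measured in Lemma 4.2 does not occur. This gives a bound that needs neither (3.3) nor (3.4).

**Theorem 4.2** *For every form $f$ of degree $2d$, a feasible solution of (1.1) with relative ratio $O(\omega^{d-1}\ln2m)$ can be found in randomized polynomial time, with probability at least $3/4$.*

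**Proof.** Let $T$ be the symmetric $2d$-linear form with $T(x,\dots,x)=f(x)$. Let
$$M=T(x_1^*,\dots,x_{2d}^*)$$
be its maximum over $K^{2d}$. Then $f_{\max}-\underline f\le2M$. Compute a central $X$, and put $k=\ln(3mn)$ and $\tau=\sqrt{k/2n}$.

The sets $K^2$ and $K^{2d-2}$ are intersections of at most $2dm$ homogeneous convex quadratic constraints. Lemma 4.1 therefore applies to both, with $L$ replaced by $L'=4\ln(8dm/b^2)$.

Apply it first to $K^{2d-2}$, with covariance $\operatorname{diag}(X,\dots,X)$, shift $\tau(x_3^*,\dots,x_{2d}^*)$, and $h=T(x_1^*,x_2^*,\cdot,\dots,\cdot)$. By independence and multilinearity, $\mu=\tau^{2d-2}M$. Hence, with probability $\Omega(e^{-(2d-2)k})$, the rescaled sample $(x_3,\dots,x_{2d})$ lies in $K^{2d-2}$ and satisfies
$$T(x_1^*,x_2^*,x_3,\dots,x_{2d})\ge\Big(\frac k{8nL'}\Big)^{d-1}M .$$

Now solve the linear SDP relaxation of maximizing the bilinear form $T(\cdot,\cdot,x_3,\dots,x_{2d})$ over $K^2$. Apply Lemma 4.1 to its optimal matrix, with zero shift. With constant probability we obtain $x_1,x_2\in K$ such that
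$$T(x_1,\dots,x_{2d})\ge\frac1{4L'}\Big(\frac k{8nL'}\Big)^{d-1}M.\tag{4.3}$$

For $\varepsilon\in\{\pm1\}^{2d}$ put $y_\varepsilon=\frac1{2d}\sum_j\varepsilon_jx_j\in K$. For uniformly random signs, $\mathrm E\prod_j\varepsilon_j=0$, and the polarization identity gives
$$\frac{(2d)!}{(2d)^{2d}}\,T(x_1,\dots,x_{2d})=\mathrm E\Big[\big(f(y_\varepsilon)-\underline f\big)\prod_j\varepsilon_j\Big]\le\max_\varepsilon f(y_\varepsilon)-\underline f .$$
By (4.3), the best $y_\varepsilon$ has the stated ratio. We repeat the procedure $O((mn)^{2d-2})$ times and keep the best feasible point. **Q.E.D.**

## 5 Hardness of Approximation

Call an integer function $m(n)$ **regular** if it is nondecreasing, is computable in time polynomial in $n$, and satisfies $1\le m(n)\le2^{\sqrt n}$ and $m(n+1)\le4m(n)^2$ for large $n$. Constants and the functions $\lceil n^a\rceil$ with rational $a>0$ are regular.

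**Theorem 5.1** *Consider the instances of (1.1) for which $X=I$ is central and (3.4) holds, so that (3.3) holds as well.*

*(a) For every $\epsilon>0$, achieving the multiplicative ratio $n^{d-\epsilon}$ on these instances is NP-hard, even for $m=1$.*

*(b) Assume randomized Gap-ETH, and let $m(n)$ be regular. No randomized algorithm with running time polynomial in $mn$ achieves a multiplicative ratio $o(\omega^d)$ on these instances with $m=m(n)$.*

The reduction encodes a formula in a small number of variables. It then makes the resulting form subharmonic by adding a term that the constraints keep small. The encoding uses the familiar device of penalizing the differences $z_i^2-t^2$. What matters below is that the penalty is local, so that its Laplacian can be controlled term by term. We write $\Delta=\Delta_I$.

For $z=(z_0,z_1,\dots,z_r)$ put $t=z_0/\sqrt r$ and
$$S(z)=\sum_{i=1}^r\big(z_i^{2d}+t^{2d}\big),\qquad G(z)=\sum_{i=1}^r\big(z_i^{2d-2}+t^{2d-2}\big).$$

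**Lemma 5.1** *There are positive rational constants $\eta$ and $C$, depending only on $d,B,\delta$, with the following property. From an instance of Gap-3SAT$(B,\delta)$ with $v$ variables, one can construct in polynomial time a perfect square $r=\Theta(v)$ and a rational form $F$ of degree $2d$ on $\mathbb R^{r+1}$ such that:*

1. *in the YES case, $F(\sqrt r,\chi)=2\eta r$ for some $\chi\in\{\pm1\}^r$;*
2. *in the NO case, $F\le-\eta S$ everywhere;*
3. *in both cases $|\Delta F|\le CG$, and the absolute values of the coefficients of $F$ sum to $O(r)$.*

**Proof.** Introduce one variable $z_i$ for each Boolean variable and two slack variables for each clause. Add unused variables until their total number $r$ is a perfect square. For a clause $c$ define
$$\ell_c=l_1+l_2+l_3+s_1+s_2-t .$$
Here $s_1,s_2$ are its slack variables, and each $l_j$ is $z_i$ or $-z_i$ according to the sign of the literal.

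Suppose $t=1$ and all $z_i=\pm1$, with $+1$ meaning true. If the clause is satisfied, its slack variables can be chosen so that $\ell_c=0$. If it is violated, then $\ell_c\le-2$ for every choice. Define
$$P=\sum_{i=1}^r(z_i^2-t^2)^2(z_i^2+t^2)^{d-2}+\sum_c\ell_c^{2d}.$$
In the YES case $P$ vanishes at some point $(\sqrt r,\chi)$, and there $S=2r$.

Consider the NO case. Every assignment violates at least $\delta_1r$ clauses, for a constant $\delta_1>0$. Since $P$ and $S$ are even, we may assume $t\ge0$. Call an index $i\ge1$ *bad* if $\big||z_i|-t\big|\ge t/5$, and let $q$ be the number of bad indices. By homogeneity and compactness in the $(z_i,t)$ plane, there is a constant $c_1>0$ such that
$$P\ge c_1\sum_{i\text{ bad}}\big(z_i^{2d}+t^{2d}\big)\ge c_1q\,t^{2d}.\tag{5.1}$$

Take the assignment given by the signs of the $z_i$. At least $\delta_1r-Bq$ of its violated clauses involve no bad index. Each such clause has $|\ell_c|\ge2t-5\cdot t/5=t$. Hence $P\ge(\delta_1r-Bq)t^{2d}$, and together with (5.1) this gives
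$$(1+B/c_1)P\ge\delta_1r\,t^{2d}.\tag{5.2}$$
The indices that are not bad contribute at most $(1+(6/5)^{2d})\,r\,t^{2d}$ to $S$. So (5.1) and (5.2) imply $P\ge2\eta S$ for a rational constant $\eta>0$. The form $F=\eta S-P$ then has properties 1 and 2.

Finally, $F$ is a sum of $O(r)$ forms with bounded coefficients. Each involves $t$ and at most five of $z_1,\dots,z_r$, and each $z_i$ with $i\ge1$ occurs in $O(1)$ of them. Note that $\partial^2/\partial z_0^2=r^{-1}\partial^2/\partial t^2$. The Laplacian of each summand is therefore bounded in absolute value by a constant times the sum of the $(2d-2)$-th powers of $t$ and of its $z_i$. Summing gives property 3. **Q.E.D.**

**Proposition 5.1** *Let $F$ and $r$ be as in Lemma 5.1, and let $n\ge2(r+1)$ and $1\le m\le2^n$. In time polynomial in $mn$ one can construct a number $\theta>0$ and an instance of (1.1) with $n$ variables and $m$ constraints, for which $I$ is central and (3.4) holds, such that*
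$$f_{\max}\le\theta\quad\text{in the NO case},\qquad f_{\max}\ge c_2\Big(\frac{n\ln2m}{r}\Big)^d\theta\quad\text{in the YES case}.$$
*Here $c_2>0$ is a constant.*

**Proof.** *The constraints.* Write $x=(z,w,y)$ with $z\in\mathbb R^{r+1}$ and $y\in\mathbb R^\ell$, and put $s=\|y\|^2/\ell$.

If $m\le9$, take $\ell=n-r-1\ge n/2$, let $w$ be empty, and impose $\|x\|^2\le n$. Then $s\le\bar s:=2$ on $K$.

If $m\ge10$, take $\ell=\lfloor\log_9(m-1)\rfloor$, so that $1\le\ell\le n/3$. Impose
$$\|z\|^2+\|w\|^2\le n-\ell,\qquad (u^{\mathrm T}y)^2\le\|u\|^2\quad\big(u\in\mathbb Z^\ell,\ 0<\|u\|\le\tfrac32\sqrt\ell\,\big).$$
The unit cubes centered at these points $u$ lie in a ball of radius $2\sqrt\ell$. Its volume is at most $(8\pi e)^{\ell/2}\le9^\ell\le m-1$. So there are at most $m$ constraints, and they can be listed coordinate by coordinate in polynomial time.

For $y\neq0$, round $\sqrt\ell\,y/\|y\|$ to a nearest integer point $u$. The error is at most $\sqrt\ell/2$, so $u$ is in the list and makes an angle of at most $\pi/6$ with $y$. It follows that $\|y\|^2\le4/3$ on $K$, that is, $s\le\bar s:=4/(3\ell)$.

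In both cases $\bar s=O(1/\ln2m)$, and we repeat constraints to have exactly $m$. The matrix $I$ is feasible for (3.1). Every feasible $Y$ has $\operatorname{tr}Y\le n$; in the second case this uses the coordinate vectors $u$. Thus $I$ is central.

*The objective.* Let
$$f(x)=F(z)+C\,s\,G(z).$$
We have $\Delta s=2$, and $\Delta G\ge0$ because $G$ is convex. Since $s$ and $G$ depend on disjoint variables,
$$\Delta f=\Delta F+2CG+Cs\,\Delta G\ge0 .$$

*The gap.* In the NO case, $f\le C\bar sG-\eta S$ on $K$. The right side is a sum of $2r$ terms of the form $C\bar s\,a^{2d-2}-\eta a^{2d}$. Such a term is positive only if $a^2<C\bar s/\eta$. Therefore
$$f_{\max}\le\theta:=2r\,\eta^{1-d}(C\bar s)^d .$$
In the YES case, take $w=0$, $y=0$ and $z=\sqrt{n/(4r)}\,(\sqrt r,\chi)$. Then $\|z\|^2=n/2$, so this point is feasible, and
$$f_{\max}\ge2\eta r\Big(\frac n{4r}\Big)^d=\Big(\frac{\eta\,n}{4C\,r\,\bar s}\Big)^d\theta .$$
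Since $1/\bar s=\Omega(\ln2m)$, the proposition follows. **Q.E.D.**

**Proof of Theorem 5.1:** An algorithm whose ratio is less than $c_2(n\ln(2m)/r)^d$ decides the Gap-3SAT instance: we answer YES exactly when $f(\hat x)>\theta$.

For (a), we may assume $\epsilon<1$ is rational. Take $m=1$ and $n=\lceil r^{2d/\epsilon}\rceil$. The gap is $\Omega(n^{d-\epsilon/2})$, which exceeds $n^{d-\epsilon}$ for large $r$.

For (b), suppose such an algorithm exists, and put $k(n)=\ln(3n\,m(n))$. For some constant $A$, the construction and the algorithm together take time at most $e^{Ak(n)}$. Fix a small rational $\kappa>0$, and let $n$ be least with $k(n)\ge\kappa r$. Regularity gives $k(n)\le3k(n-1)$ for large $n$, so
$$\kappa r\le k(n)\le3\kappa r .$$
Also $k(n)=o(n)$, so $n\ge2(r+1)$ for large $r$.

The gap in Proposition 5.1 is now at least $c_2\kappa^d\omega^d$. For large $r$ this exceeds the ratio of the algorithm. We thus solve Gap-3SAT in time $e^{O(\kappa r)}=e^{O(\kappa v)}$, with an implied constant independent of $\kappa$. For small $\kappa$ this contradicts Gap-ETH. **Q.E.D.**

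The same proof applies to algorithms that only estimate $f_{\max}$.

## 6 Extensions and Discussions

The hardness result extends to multilinear forms on the cube, that is, to (1.1) with the constraints $x_i^2\le1$. For odd degree $D$, this problem admits the multiplicative ratio $O(n^{D/2-1})$; see [7, 10]. The next result shows that the corresponding guarantee for even degrees, a case left open in [7], is NP-hard to achieve.

**Theorem 6.1** *For every $\epsilon>0$, it is NP-hard to approximate the maximum of a homogeneous multilinear polynomial of degree $2d$ over $\{\pm1\}^n$ within the multiplicative ratio $n^{d-\epsilon}$.*

**Proof.** Take $F$ and $r$ from Lemma 5.1. Let $N=r^J$ for a large constant integer $J$, and let $n=2rN$. Split the coordinates into a block of size $N_0=rN$ and $r$ blocks of size $N_i=N$. Let $z_i(x)$ be the sum over block $i$ divided by $\sqrt{N_i}$. Define $f$ by expanding $F(z(x))$ and deleting every monomial with a repeated variable.

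This deletion replaces $z_i^j$ by $p_j=j!\,e_j/N_i^{j/2}$, where $e_j$ is the $j$-th elementary symmetric polynomial of block $i$. On $\{\pm1\}^n$ we have $e_1e_j=(j+1)e_{j+1}+(N_i-j+1)e_{j-1}$. Hence
$$p_0=1,\qquad p_1=z_i,\qquad p_{j+1}=z_ip_j-j\Big(1-\frac{j-1}{N_i}\Big)p_{j-1}.$$
So, for $j\le2d$, the difference $p_j-z_i^j$ is a polynomial in $z_i$ of degree at most $j-2$ with bounded coefficients. By property 3 of Lemma 5.1,
$$|f(x)-F(z)|=O\big(r(1+\|z\|)^{2d-2}\big)\qquad\text{on }\{\pm1\}^n.$$

In the NO case, the power mean inequality gives $F(z)\le-\eta S(z)\le-\eta(2r)^{1-d}\|z\|^{2d}$. Hence $f\le r^{O(1)}$, with an exponent independent of $J$.

In the YES case, set $x=1$ on block $0$ and $x=\chi_i$ on block $i$. Then $z=\sqrt N(\sqrt r,\chi)$, and
$$f(x)\ge2\eta rN^d-O(r^dN^{d-1})\ge\eta rN^d$$
for $J\ge d$ and large $r$. The gap is $n^d/r^{O(1)}$, which exceeds $n^{d-\epsilon}$ when $J$ is large. **Q.E.D.**

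Under the weaker condition (3.3), our upper bound and our conditional lower bound differ by a factor $\ln^{d-1}(3mn)$. For quartics on the ball, the best polynomial time ratio thus lies between the orders $n^2/\ln^2n$ and $n^2/\ln n$, assuming Gap-ETH. We have not closed this gap. The second example of Section 2.2 shows that a better upper bound would need more than sampling from a central point. Our lower bounds do not apply to the relative ratio.
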